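# How Long Does the Fun Last? Douglas–Rachford on Queens and Sudoku Puzzles — Exponential Transients and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tovey and Liang showed that a non-degenerate convergent run of the Douglas–Rachford method terminates finitely on the $s$-queens puzzle and has local rate $\sqrt5/5$ on Sudoku. We ask how long a run can take to reach this regime. For both puzzles we construct uniformly bounded cubes of starting points, with side independent of $s$, from which the method converges, but only after $2^{\Omega(s)}$ iterations. Deciding whether it converges from a given point is PSPACE-complete for queens and PSPACE-hard for Sudoku. The proofs rest on the observation that the iteration carries travelling pulses, which can be made to delay one another and so to compute.

**Keywords.** Douglas–Rachford · Queens puzzle · Sudoku · Finite termination · PSPACE-completeness

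**AMS subject classifications.** 65K05 · 68Q17 · 90C26 · 90C60

## 1 Introduction

The $s$-queens and Sudoku puzzles can be written as the search for a common point of four or five sets of arrays. Douglas–Rachford splitting (DR) is a well-known heuristic for this search [1, 2, 9, 15]. Tovey and Liang [18] determined how a successful run ends. If the iteration converges to a non-degenerate limit, then it terminates finitely for queens and converges at the linear rate $\sqrt5/5$ for Sudoku.

Neither conclusion involves the size of the puzzle, and neither says when the final regime begins. How long can one have to wait? Can one tell from the starting point whether the wait will end? To exclude slowness caused by remote or finely tuned starting points, we consider bounded points given to fixed precision.

1. **Exponential transients.** For both puzzles there are cubes of starting points, of fixed side, from which DR converges non-degenerately although its first $2^{\Omega(s)}$ steps all have length at least $1/2$ (Theorem 4.1). For queens, every convergent run from a fixed bounded range of starting values terminates within $2^{O(s^2\log s)}$ steps (Theorem 5.1).

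2. **Hardness of convergence.** For both puzzles it is PSPACE-hard to distinguish a cube on which DR always converges from one on which it never does. For queens, deciding convergence is PSPACE-complete.

Each of the four binary constraints casts a vote on every entry of the array. Near a solution, one wrong vote can provoke wrong votes in the other three constraints, the last of which falls also on a neighbouring entry. The first entry then returns to rest, and the error moves on. We guide such pulses around closed tracks and store bits in their arrival times. In Sudoku, pulses interact through the decaying oscillation that is responsible for the rate $\sqrt5/5$.

**Relation to Prior Work.** Finite termination and identification for DR are studied in [3, 13, 18]. Cycles for non-convex sets are constructed in [4, 5], and failures on Sudoku are reported in [1]. We know of no earlier superpolynomial lower bound or hardness result for DR on either puzzle.

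PSPACE-hardness of predicting an algorithm is known for the simplex method [10], $k$-means [14] and online gradient descent [7], and also for majority networks [11]. Those reductions design the problem instance. The queens puzzle has no data except $s$, so here the whole computation must be placed in the starting point. Storing bits in the phases of colliding pulses is an idea of Steiglitz, Kamal and Watson [16]. Our upper bound adapts the interior-point argument used for herding [8], a relative of the perceptron cycling theorem [6, 12].

**Paper Organization.** Section 2 introduces the model of computation. Section 3 describes the puzzles and rewrites DR in terms of wrong votes. Section 4 proves the lower bounds, and Section 5 the upper bound.

## 2 Preliminaries

**Automata.** Let $\Sigma$ be the set of bit strings of some fixed length. An *automaton* is a map $F:\Sigma^3\to\Sigma$ together with a set $H\subset\Sigma$. One step replaces every letter $w_j$ of a word $w\in\Sigma^n$ by $F(w_{j-1},w_j,w_{j+1})$, where $w_0=w_{n+1}=0$. The automaton *halts* at the first step that produces a letter in $H$. A word is *admissible* if, should this happen, it happens only in position $n$.

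**Lemma 2.1 (Standard).** *There is an automaton with the following properties.*

1. *For every large $n$, it halts on some admissible word of length $n$ after at least $2^{n-2}$ steps.*
2. *A quantified Boolean formula can be turned in polynomial time into an admissible word on which it halts if and only if the formula is true.*

*Proof.* A one-tape machine confined to $n$ cells is an automaton: a letter records a tape symbol and, if the head is there, its state. Take a machine that, according to its input, either counts in binary on $n-2$ cells or evaluates a suitably padded formula. Let it loop on false formulas and walk to the last cell before halting. ∎

Truth of quantified Boolean formulas is PSPACE-complete [17]. We fix this automaton from now on.

**Delay programs.** Consider finitely many *registers*, each assigned to *side* 1 or 2. A register $\alpha$ holds integers $\varphi_\alpha(1),\dots,\varphi_\alpha(n)$. An *instruction* $(\alpha,\beta,\delta,\gamma)$ consists of a *control* $\alpha$ and a *target* $\beta$ on opposite sides, a shift $\delta\in\{-1,0,1\}$ and an integer $\gamma$. For every $j$ with $1\le j,\,j+\delta\le n$, it adds one to $\varphi_\beta(j)$ if
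$$\Delta_j:=\varphi_\beta(j)-\varphi_\alpha(j+\delta)-\gamma$$
is zero. An execution is *safe* if all $\Delta_j\ge-1$.

**Lemma 2.2 (Computing with delays).** *There are an integer $M\ge0$ and a finite list of instructions, both independent of $n$, as follows. The registers include data registers and, on each side $\lambda$, a clock $\kappa_\lambda$ and a flag $\mu_\lambda$. Flags are never controls.*

*Suppose that $\varphi_\alpha(j)=o+b_\alpha(j)$ with bits $b_\alpha(j)$, that the clock bits vanish, and that the data bits spell $w$. Then the list executes safely and ends with $\varphi_\alpha(j)=o+M+b'_\alpha(j)$ for bits $b'_\alpha(j)$. The new clock bits vanish, the new data bits spell the successor $w'$ of $w$, and $b'_{\mu_\lambda}(j)=0$ exactly when $w'_j\in H$.*

*Proof.* Write $\varphi_\alpha(j)=o_\alpha+b_\alpha(j)$, where $o_\alpha-o$ depends only on the position in the list. A suitable $\gamma$ gives the instruction
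$$[\beta,\alpha,\epsilon]:\quad\text{add one to }b_\beta(j)\text{ if }b_\beta(j)-b_\alpha(j+\delta)=\epsilon .$$
Let $\kappa$ be the clock on the side opposite to $\beta$. We use four operations, with $\delta=0$ except in the third.

- *Clear.* $[\beta,\kappa,0]$ makes $b_\beta=1$. Raising $o_\beta$ by one then makes $b_\beta=0$.
- *Wait.* $[\beta,\kappa,1]$ followed by $[\beta,\kappa,0]$ adds one to either bit value. Raising $o_\beta$ restores the bit.
- *Or.* $[\beta,\alpha,-1]$ replaces $b_\beta(j)$ by $b_\beta(j)\vee b_\alpha(j+\delta)$. A missing position acts as zero.
- *Not.* If $\beta$ is cleared, $[\beta,\alpha,0]$ sets $b_\beta=1-b_\alpha$.

In each case $-1\le\Delta_j\le2$. Clear followed by Or copies a bit to the other side, so the restriction on sides is harmless. Evaluate Boolean circuits for $w'_j$ and for the flag bit in work registers, and copy the results to the data and flag registers. Finally, use Wait to make all $o_\alpha$ equal. ∎

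If the list has $I$ instructions, then $|\gamma|\le I+1$ in each of them, and all values stay in $[o,o+I+1]$ during one execution.

## 3 Problem and algorithm

### 3.1 The two puzzles

We use the models of [15, 18]. In each, a set of *entries* is partitioned in four ways into *lines*. For $i\le4$, the set $C_i$ consists of the binary arrays that satisfy the constraint on every line of the $i$th partition.

- **Queens** ($m=4$ sets). The entries are the squares $(\rho,c)\in\{0,\dots,s-1\}^2$. Each row and each column contains exactly one 1. Each diagonal, in either direction, contains at most one.
- **Sudoku** ($m=5$ sets, $s$ a perfect square). The entries are the triples $(\rho,c,y)$ of a row, a column and a digit. A *cell line* fixes $(\rho,c)$, a *row line* fixes $(\rho,y)$, a *column line* fixes $(c,y)$, and a *box line* fixes a box and $y$. Each line contains exactly one 1. The affine set $C_5$ fixes the entries of the clues at 1.

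Entries fixed by $C_5$ are *pinned*, and all other entries are *free*. Nothing below changes if $C_5$ also pins the remaining entries of each clue cell at 0.

### 3.2 Douglas–Rachford splitting

From $z_0=(z_{1,0},\dots,z_{m,0})$, the product-space iteration is
$$x_k=\frac1m\sum_{i=1}^m z_{i,k-1},\qquad u_{i,k}\in P_{C_i}(2x_k-z_{i,k-1}),\qquad z_{i,k}=z_{i,k-1}+u_{i,k}-x_k .\tag{1}$$

We call the entries of $r_{i,k}=2x_k-z_{i,k-1}$ *scores*. For $i\le4$ the projection selects an entry of highest score on each line. On a diagonal, selecting nothing is a further option, with score $1/2$.

An orbit has *margin* $\eta>0$ if, on every line and at every step, the selected option beats all others by at least $\eta$. A fixed point is *non-degenerate* if it has no ties for the highest score. For these finite sets, that is what the prox-regularity and non-degeneracy hypotheses of [18] amount to.

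**Lemma 3.1 (Stability).** *If the orbit of $z^\circ$ has margin $\eta$, then every $z_0$ with $\|z_0-z^\circ\|_\infty\le\eta/5$ produces the same $u_{1,k},\dots,u_{4,k}$, with margin $\eta/10$. If these all equal a solution $\bar x$ for large $k$, then the orbit of $z_0$ converges to a non-degenerate fixed point and $x_k\to\bar x$. The convergence is finite for queens and of order $5^{-k/2}$ for Sudoku.*

*Proof.* While the selections agree, the difference of the two orbits evolves separately at each entry, by a map $\frac12(\mathrm{Id}+R_2R_1)$ of $\mathbb R^m$. Here $R_1$ is the reflection in the constant vectors and $R_2$ is diagonal with entries $\pm1$. This map is nonexpansive, and the difference of scores is obtained by applying $R_1$. Hence scores change by at most $\sqrt5\,\eta/5<0.45\eta$, and the first claim follows by induction.

The second claim is the local behaviour found in [18]. By (1), $x_{k+1}$ is the mean of the $u_{i,k}$. So $x_k=\bar x$ eventually, for queens and at pinned entries. At a free Sudoku entry we have $z_{5,k}=x_k$, so eventually $5x_{k+1}-2x_k+x_{k-1}=4\bar x$. The characteristic roots are $(1\pm2\mathrm i)/5$. The increments of $z_k$ therefore vanish or are $O(5^{-k/2})$, and the margin passes to the limit. ∎

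### 3.3 Firings

Fix a solution $\bar x$. An entry $e$ is *true* if $\bar x(e)=1$ and *false* otherwise. For $i\le4$, we say that $e$ *fires* on its $i$th line at step $k$ if
$$f_{i,k}(e):=|u_{i,k}(e)-\bar x(e)|$$
equals 1. Put $f_k=\sum_{i\le4}f_{i,k}$ and $\sigma=1-2\bar x$. Define a sequence $h_j$ by
$$\sum_{j\ge0}h_j\zeta^j=1\quad\text{(queens)},\qquad\sum_{j\ge0}h_j\zeta^j=\frac{3+\zeta}{5-2\zeta+\zeta^2}\quad\text{(Sudoku)}.$$

**Lemma 3.2 (Scores from firings).** *Choose offsets $\theta_1(e),\dots,\theta_4(e)$ that sum to zero at every free entry. Choose also any finite history of firings of free entries at steps $k\le0$. There is a starting point such that, as long as no pinned entry has fired, we have entrywise*
$$4\sigma(r_{i,k}-\bar x)=\theta_i+v_{i,k},\qquad v_{i,k}:=\sum_{j<k}\big((1+h_{k-1-j})f_j-4f_{i,j}\big).\tag{2}$$

*Proof.* Put $Z_{i,k}=4\sigma(z_{i,k}-\bar x)$ and $X_k=4\sigma(x_k-\bar x)$. For $i\le4$, (1) reads $Z_{i,k}=Z_{i,k-1}+4f_{i,k}-X_k$. At a free entry, the four numbers
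$$Y_{i,k}=-\theta_i+\sum_{j\le k}(4f_{i,j}-f_j)$$
sum to zero. We give formulas that satisfy (1) by substitution, and use them at $k=0$ to define $z_0$.

For queens, take $X_{k+1}=f_k$ and $Z_{i,k}=Y_{i,k}+f_k$.

At a free Sudoku entry, let $X_k$ be the solution of $5X_{k+1}-2X_k+X_{k-1}=4f_k$ that vanishes in the remote past. Take
$$Z_{5,k}=X_k,\qquad Z_{i,k}=Y_{i,k}+\tfrac14(5X_{k+1}-X_k).$$

In both cases $2X_{k+1}-Z_{i,k}=\sum_{j\ge0}h_jf_{k-j}-Y_{i,k}$, which is (2). At a pinned entry, take the constants $Z_i=-\theta_i$ and $Z_5=\sum_{i\le4}\theta_i$. ∎

An *edge* is a pair of a true and a false entry, together with a line containing both. Its *drive* is the sum of their two values of $v$ on that line. Its *depth* is 4 minus the sum of their two offsets on that line. By (2),
$$4\,(\text{score of the false entry}-\text{score of the true entry})=\text{drive}-\text{depth}.\tag{3}$$
We say that the edge fires if the line selects its false entry. Both of its ends then fire.

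Give the four lines through an entry the roles $(\mathrm{in},d,d',\mathrm{out})$. A *passage* consists of one firing in each role. Its *age* is the number of steps since the in-firing. The four firings occur at ages $(0,1,1,2)$ in a *fast* passage and at ages $(0,1,2,3)$ in a *slow* one. Contributions of different passages to $v$ add.

## 4 Long transients of Douglas–Rachford splitting

**Theorem 4.1 (Exponential transients and hardness).** *There are constants $c_0,\varrho,R>0$ for which the following holds, both for queens with $s$ coprime to 6 and for Sudoku with $s$ a perfect square. By a cube we mean a set $\{z:\|z-z^\circ\|_\infty\le\varrho\}$ with $z^\circ$ rational and $\|z^\circ\|_\infty\le R$.*

1. *For every large such $s$, there are a puzzle of size $s$ and a cube from every point of which (1) meets no ties and converges to a non-degenerate fixed point, while*
$$\|z_k-z_{k-1}\|_\infty\ge\tfrac12\qquad\text{for }1\le k\le2^{c_0s}.$$
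2. *Given a solvable puzzle and a cube, it is PSPACE-hard to distinguish the case that (1) converges from every point of the cube from the case that it converges from none.*

*For queens one may take $\varrho=1/160$, with the entries of $z^\circ$ in $\frac1{32}\mathbb Z\cap[-\frac12,\frac32]$. The Sudoku puzzles have blank cells in only three rows.*

We first run delay programs on an abstract system of moving tokens, and then build that system in each puzzle.

### 4.1 Railways

Put $g=1000$. A *railway* has two directed circular *tracks* of integer length $\Lambda$, a *lag* $\omega\in\{0,11\}$, and integers $G_1,G_2\ge g$. There are *stations* at integer positions: one *trap* on each track, and some *gates* and *signals*. The gates and signals form pairs, whose two members lie on opposite tracks.

A total of $N$ tokens start at integer positions and move at unit speed, subject to three rules.

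- **(R.1)** A token that reaches a gate at time $t$ loses one time unit if some token reaches the paired signal at time $t-\omega$.
- **(R.2)** A token that reaches the trap of track $\lambda$ exactly $G_\lambda$ after the preceding token stops there.
- **(R.3)** After that, the other tokens of this track stop when they next come to the *siding*, the stretch between the trap and the station before it. They queue up behind the trap.

A run is *safe* if the following conditions hold.

- **(S.1)** Arrivals at any point of a track are at least $g$ apart. At the trap of track $\lambda$ they are at least $G_\lambda$ apart.
- **(S.2)** If a gate is reached at time $t$ and its signal at time $t'$, then $t-t'\ge\omega-1$ or $t-t'\le-g$.
- **(S.3)** On each track, stations are at least $G_1+G_2+g$ from one another and from the initial tokens. The initial tokens are at least $g$ apart. The siding has length at least $g(N+1)$.

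**Proposition 4.2 (Railways compute).** *Fix $\omega$ and an infinite set $\mathcal G\subset\mathbb N$. There are $G_1,G_2\in\mathcal G$ such that an admissible word of length $n$ can be turned in polynomial time into a safe run with $\Lambda=O(n)$ and $O(1)$ stations, with the following behaviour. If the automaton never halts, no token stops. If it halts at step $T$, all tokens stop, and none does so by time $T$.*

*Proof.* Take the list of Lemma 2.2, with $I$ instructions and $K$ registers, and put $\Gamma=g+2I+13$. Number the registers so that the first four are $\mu_1,\kappa_1,\mu_2,\kappa_2$. Choose integers $0=\tau_1<\dots<\tau_K$ with
$$\tau_{\alpha+1}\ge2\tau_\alpha+\Gamma,\qquad G_1:=\tau_2-\tau_1\in\mathcal G,\qquad G_2:=\tau_4-\tau_3\in\mathcal G,$$
and an odd integer $L\ge2\tau_K+\Gamma$. Then the numbers
$$\delta L+\tau_\beta-\tau_\alpha\qquad(\delta\in\mathbb Z,\ \alpha\ne\beta)\tag{4}$$
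are pairwise at least $\Gamma$ apart.

*Layout.* Identify sides with tracks. Let $\Lambda=(5I+2n+5)L$, and put the traps at $\Lambda-(n+2)L$. For the $\nu$th instruction $(\alpha,\beta,\delta,\gamma)$, put a gate at $5\nu L$ on the track of $\beta$. Put its signal on the track of $\alpha$ at
$$5\nu L+\gamma-\omega-(\delta L+\tau_\beta-\tau_\alpha),$$
which is within $2L$ of $5\nu L$.

Let $b_\alpha(j)$ spell the input in the data registers and vanish elsewhere. For each $j$ and $\alpha$, start a token $(j,\alpha)$ on the track of $\alpha$ at position $-(jL-\tau_\alpha+b_\alpha(j))$. Condition (S.3) holds, because $L\ge G_1+G_2+g$, $L\ge Kg$, and the sidings have length at least $(n+1)L$.

*Timetable.* We claim that, until it stops, token $(j,\alpha)$ reaches position $\xi\in[0,\Lambda)$ in lap $\ell\ge0$ at time
$$\ell\Lambda+\xi+jL-\tau_\alpha+\varphi_\alpha(j).\tag{5}$$
Here $\varphi$ starts at $b$ and is evaluated after $\ell$ executions of the list, followed by the instructions whose gates lie before $\xi$. The rules determine the motion, so it suffices to check that (5) obeys (R.1).

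Consider the $\nu$th instruction. Suppose that, in the same lap, $(j,\beta')$ reaches its gate at time $t$ and $(j',\alpha')$ reaches its signal at time $t'$. Then
$$t-t'-\omega=[\delta L+\tau_\beta-\tau_\alpha]-[(j'-j)L+\tau_{\beta'}-\tau_{\alpha'}]+\varphi_{\beta'}(j)-\varphi_{\alpha'}(j')-\gamma .$$
The values are those just before the instruction, since it changes no register on the side of its control. If $(\alpha',\beta',j')=(\alpha,\beta,j+\delta)$, the right side is $\Delta_j\ge-1$. Otherwise, by (4), its modulus is at least $\Gamma-2(I+1)=g+11$.

In lap $\ell$, all arrivals at these two stations lie in $\ell(\Lambda+M)+5\nu L+[-2L,(n+3)L]$. Arrivals in different laps are therefore at least $L$ apart. So the gate executes exactly its instruction, and (S.2) holds.

*Traps.* By (5), successive arrivals at a point differ by at least $\Gamma-I-1\ge g$. At the trap of track $\lambda$, token $(j,\mu_\lambda)$ follows $(j,\kappa_\lambda)$ after $G_\lambda+b'_{\mu_\lambda}(j)$ steps. By the growth of the $\tau_\alpha$, all other gaps there exceed $G_\lambda$. This proves (S.1), and shows that no token stops before the lap in which the automaton halts.

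In that lap, by admissibility, exactly the last token $(n,\mu_\lambda)$ of each track is trapped. By (5), this happens after time $T$. Flags delay no other token, so the remaining tokens follow (5) for one more lap and stop in the sidings. ∎

To build a railway in a puzzle, we lay out each track as a cyclic sequence of *sites*, each consisting of one or two entries. A token crosses a site by making a passage at all of its entries. The out-firing of one site is the in-firing of the next. An orbit *realizes* a run if its firings are exactly these passages, with a stopping token leaving its last passage unfinished.

A token that is inside a site at time 0 is represented by the history, in the sense of Lemma 3.2, of that one passage up to step 0. In both proofs below we argue by induction on the step. We assume that all earlier firings are the intended ones, and check the selections at the present step.

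### 4.2 The $s$-queens puzzle

**Proposition 4.3 (Railways on the chessboard).** *There is a constant $C$ such that every safe run with $\omega=0$ is realized, with margin $1/32$, on every board with $s\ge C\Lambda$ coprime to 6. The starting point has entries in $\frac1{32}\mathbb Z\cap[-\frac12,\frac32]$ and is computable in polynomial time.*

*Proof.* **Sites.** A site is a single square, and the sites come in blocks of four. Add an auxiliary signal at distance $G_\lambda$ after the trap of track $\lambda$, and pair it with that trap.

Every station is the second square of a block. Represent a stretch of length $T$ between stations by $\lfloor T/8\rfloor$ blocks. In the $T\bmod8$ blocks following the station, call the second square *slow*. Squares that are neither stations nor slow are *plain*. An undisturbed token will take three steps on a slow square and two on any other, so the stretch has the correct length. By (S.3), the initial tokens and the final queues lie on plain squares.

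**Placement.** Use the classical solution $\bar x$ with queens at $(\rho,2\rho\bmod s)$. Its queens satisfy $|c-\rho|<s/2$ and $\rho+c\not\equiv s\pmod3$. Give block $l$ positive integer labels $a_l,b_l<s/18$, and let $l^+$ be the next block. The squares of block $l$ are
$$(3a_l,\,6a_l),\qquad(3a_l,\,s-6b_l),\qquad(s-3b_l,\,s-6b_l),\qquad(s-3b_l,\,6a_{l^+}).$$
The first and third are queens. The second and fourth have $|c-\rho|>s/2$ and $\rho+c\equiv s\pmod 3$, so their diagonals contain no queen. Consecutive squares share, alternately, a row and a column. We call these edges *links*, and they provide the roles in and out. The diagonal with $\rho+c$ constant has role $d$, and the other has role $d'$.

We require that no row or column is used by two links, and that two track squares share a diagonal only when they are paired stations, which share $d'$. For this, impose $a_l+2b_l=a_{l'}+2b_{l'}$ for paired blocks, and forbid all other repetitions within each of the five lists
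$$(a_l),\qquad(b_l),\qquad(a_l+2b_l),\qquad(2a_{l^+}+b_l),\qquad(a_l-2b_l,\ 2a_{l^+}-b_l).$$

No forbidden equation is a linear consequence of the imposed ones. For the third list this holds because the pairs are disjoint. For the other lists it holds because, in any consequence, the coefficient of each $b_l$ is twice that of $a_l$.

For each pair write $a_{l'}=a_l+2t$ and $b_l=b_{l'}+t$, with free positive parameters $a_l,b_{l'},t$. The labels of unpaired blocks are free as well. Each parameter occurs in $O(\Lambda)$ forbidden equations. Choose the parameters in turn. An equation excludes at most one value of its last parameter, so labels of size $O(\Lambda)$ suffice.

**Offsets.** In the order $(\mathrm{in},d,d',\mathrm{out})$, take

| square | plain or trap | signal | gate | slow |
|---|---|---|---|---|
| $8\theta$ | $(-1,1,1,-1)$ | $(-2,1,2,-1)$ | $(-4,1,1,2)$ | $(-2,1,-1,2)$ |

A link leaving a gate or a slow square has depth $31/8$. Every other link has depth strictly between 4 and 5.

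Off the tracks, give queens zero offsets. Give empty squares the offset $-1$ on the row and the column, and $+1$ on both diagonals. Their scores are then $-1/4$ and $1/4$, respectively.

By (2), a passage contributes the following values of $v$.

| age | fast | slow |
|---|---|---|
| 1 | $(-2,2,2,2)$ | $(-2,2,2,2)$ |
| 2 | $(1,1,1,5)$ | $(-1,-1,3,3)$ |
| 3 | $(1,1,1,1)$ | $(0,0,0,4)$ |
| 4 | $0$ | $(1,1,1,1)$ |
| $\ge5$ | $0$ | $0$ |

If the out-firing is omitted, then $v=(-1,-1,-1,3)$ from the next step on. We call such a square *stalled*.

**Squares off the tracks.** All track queens are plain, so their row and column scores are at least $1-\frac14(5-\frac18)=-\frac7{32}$. An empty square off the tracks is therefore never selected. A queen off the tracks has score 1 and shares no line with a track square, so it is always selected.

**Diagonals.** By (2), a track square crosses the threshold $1/2$ on a diagonal exactly when $\theta+v>2$. This means that $v=3$, or that $v=2$ and $\theta>0$. Hence $d$ fires exactly at age 1. So does $d'$, with two exceptions:

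- On a slow square, $d'$ waits until age 2.
- If paired stations are entered at the same step, the signal wins the common diagonal because its offset is larger. At the next step the signal has $v_{d'}=1$ and its partner has $v_{d'}=3$, so the partner fires at age 2.

These are exactly the slow passages.

**Links.** Consider the link from $e$ to $e^+$. We always have $v_{\rm in}(e^+)\le1$, so the link does not fire if $v_{\rm out}(e)\le1$. Otherwise $e$ holds a token. By (S.1), $e^+$ is then at rest, with $v_{\rm in}=0$, or stalled, with $v_{\rm in}=-1$. We apply (3).

- If $e^+$ is at rest, a fast passage leaves at age 2, with drive 5, and not earlier.
- If $e^+$ is at rest, a slow passage reaches drive 4 at age 3. It then leaves a gate or a slow square, and stalls at a trap. This gives (R.1). It also gives (R.2), because a token enters the auxiliary signal exactly $G_\lambda$ steps after entering the trap.
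- If $e^+$ is stalled, the drive is at most 4, and the token stalls on the plain square $e$. This gives (R.3).

A stalled square never fires again. All comparisons above are strict and all scores lie in $\frac1{32}\mathbb Z$, which gives the margin. Finally, in the proof of Lemma 3.2 the vector $Z_{\cdot,0}+\theta$ is $0$, $(4,0,0,0)$ or $(3,3,3,-1)$. This gives the stated range of $z_0$. ∎

**Example 4.4 (One pulse).** As a token crosses a plain empty square, the four components of $32z_k$ there take the values
$$(1,-1,-1,1)\to(33,-1,-1,1)\to(25,23,23,-7)\to(9,7,7,9)\to(1,-1,-1,1).$$
The square returns exactly to its former state, and the pulse continues undiminished.

### 4.3 Sudoku puzzle

Sudoku has no empty lines for pulses to compete over. We use instead the oscillation that a pulse leaves behind. Here
$$h_0=0.6,\qquad h_1=0.44,\qquad5h_{j+1}=2h_j-h_{j-1}\quad(j\ge1),$$
so $h_j=-5^{-j/2}\cos((j+2)\vartheta)$ with $\vartheta=\arctan2$. A passage contributes the following values of $v$.

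| age $t$ | fast | slow |
|---|---|---|
| 1 | $(-2.4,1.6,1.6,1.6)$ | $(-2.4,1.6,1.6,1.6)$ |
| 2 | $(0.64,0.64,0.64,4.64)$ | $(-0.96,-0.96,3.04,3.04)$ |
| 3 | $W'(3)$ in all roles | $(0.096,0.096,0.096,4.096)$ |
| $\ge4$ | $W'(t)$ in all roles | $W(t)$ in all roles |

The *wakes* are
$$W(t)=h_{t-1}+h_{t-2}+h_{t-3}+h_{t-4},\qquad W'(t)=h_{t-1}+2h_{t-2}+h_{t-3}.$$
They satisfy the same recurrence as $h$. For $t=4,\dots,13$, the values of $5^tW(t)$ are
$$644,\ 1228,\ -764,\ -7668,\ -11516,\ 15308,\ 88196,\ 99852,\ -241276,\ -981812 .$$
For $t=3,\dots,8$, the values of $5^tW'(t)$ are $192,\ 304,\ -352,\ -2224,\ -2688,\ 5744$. The modulus of each further term of $W$ or $W'$ is at most $3/5$ of the larger of the two preceding moduli. Hence
$$|W|<1.04,\qquad|W'|\le1.536,\qquad|W(t)|,\,|W'(t)|<0.03\quad(t\ge8),\tag{6}$$
$$-0.001<W(12)<-0.00098,\qquad-0.00081<W(t)<0.0021\quad(t\ge11,\ t\ne12).\tag{7}$$

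Write $W(t)=A\,5^{-t/2}\cos(t\vartheta+\psi)$ with $A>0$, and put $\varepsilon_G=A\,5^{-(G+1)/2}$. Since $0<\vartheta<\pi/2$, infinitely many $G$ satisfy
$$W(G+1)\le-0.7\,\varepsilon_G,\qquad|W(t)|\le0.45\,\varepsilon_G\quad(t>G+1).\tag{8}$$
Let $\mathcal G$ consist of the sufficiently large ones.

**Proposition 4.5 (Railways in three rows).** *Every safe run with $\omega=11$ and $G_1,G_2\in\mathcal G$ is realized, for every perfect square $s\ge\Lambda$, in a solvable Sudoku with blanks in only three rows. The starting point is rational. Its sup norm and the reciprocal of the margin are bounded in terms of $G_1$, $G_2$ and the number of stations. For fixed $G_1,G_2$, the construction takes polynomial time.*

*Proof.* **Sites.** Besides stations we use *plain* and *quick* sites. An undisturbed token will take two steps at a gate or a quick site, and three at any other. Each stretch can thus be given its correct length with an even number of sites, at most five of them quick. Put the quick sites among the first twenty of the stretch, not adjacent to a station. The initial tokens and the final queues then lie on plain sites.

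**The solution $\bar x$.** Use the same $s$ symbols for columns and digits. Assign a column to every second site, including the stations. These columns are distinct, except that a gate and its signal receive the same one. Let $D_\lambda$ be the set of columns of track $\lambda$. Let $\pi_1$ cycle through $D_1$ in the direction of travel, and let $\pi_2$ cycle through $D_2$ against it.

Extend $\pi_1$, and then $\pi_2$, to permutations of all columns so that $c,\pi_1c,\pi_2c$ are always distinct. Each extension is a perfect matching in a complete bipartite graph with at least four vertices on each side and at most two edges removed at each vertex. It exists by Hall's theorem. In column $c$, write $c,\pi_1c,\pi_2c$ in rows $0,1,2$.

Say that two columns *conflict* if they share a digit. Each column has at most six conflicts. Divide the columns into $\sqrt s$ stacks of equal size. If $c$ has a conflict within its stack, exchange it with a column $c'$ such that neither has a conflict in the stack of the other. At most $12\sqrt s<s$ choices of $c'$ are excluded, and the exchange reduces the number of conflicts within stacks. Repeat until none remain, and order the columns by stacks.

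In each stack, distribute the unused digits equally among its columns. The resulting column–digit graph is $(\sqrt s-3)$-regular. A decomposition into perfect matchings completes the first $\sqrt s$ rows. Shifting these rows cyclically within each stack gives the remaining bands of a solution $\bar x$.

**Tracks.** Leave the cells $(0,c)$ and $(\lambda,c)$ blank for $c\in D_\lambda$, and give all other cells as clues. For $c\in D_\lambda$ and $y\in\{c,\pi_\lambda c\}$, track $\lambda$ has the site
$$[c,y]=\{(0,c,y),\,(\lambda,c,y)\}.$$
One of its entries is true and the other false. They share a column line, with role $d$, and a box line, with role $d'$. We call these two edges *rungs*.

In each of the rows $0$ and $\lambda$, a cell line joins $[c,c]$ to $[c,\pi_\lambda c]$, and a row line joins $[c,\pi_\lambda c]$ to $[\pi_\lambda c,\pi_\lambda c]$. These edges are the *links*. Stations are sites of the form $[c,c]$.

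The tracks meet only in the *shared entries* $(0,c,c)$ with $c\in D_1\cap D_2$. Each line through a shared entry carries one edge of each track. Since the tracks have opposite orientations, the in-line of one is the out-line of the other. Every other line through a track entry carries exactly one track edge.

**Offsets.** Start with $\theta=(0.1,\,0.6,\,-0.8,\,0.1)$ at all track entries. This is consistent at shared entries. It gives depth $3.8$ to the links and depths $(2.8,\,5.6)$ to the rungs $(d,d')$. Now change the following depths.

- At a quick site, the rungs get $(3.15,\,3.15)$.
- At a gate, the rungs get $(3.15,\,3.1991)$.
- At the trap of track $\lambda$, rung $d$ gets a rational depth between $3.2-1.2\varepsilon_{G_\lambda}$ and $3.2-1.1\varepsilon_{G_\lambda}$. This exceeds $3.1$.
- Each link leaving a shared entry gets $3.7$.

On each stretch these changes total less than 13 in modulus. Cancel the total by changing the depth of $d'$ equally at 100 plain sites, where it stays in $[5.4,5.8]$.

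These depths come from offsets with zero sum at every entry. To see this, make each change at the false end of its edge. The resulting sums at the entries add up to zero over each track. Adding a number at one end of an edge and subtracting it at the other preserves the depth. A track stays connected when its shared entries are deleted, so such moves along a spanning tree restore all sums to zero. The offsets are bounded in terms of the number of stations.

**Entries off the tracks.** Every false entry $(\rho,c,y)$ off the tracks shares a line with a clue. Indeed, suppose that neither its cell line nor its column line contains one. Let $(\rho',c,y)$ be the true entry of the column line. If $\{\rho,\rho'\}=\{0,\lambda\}$, the entry is on track $\lambda$. So $\{\rho,\rho'\}=\{1,2\}$, $c\in D_1\cap D_2$ and $y=\pi_{\rho'}c$. Stations are far apart, so $y\notin D_\rho$. The digit $y$ in row $\rho$ is therefore a clue.

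Give this false entry the offset $3B$ on one line containing a clue and $-B$ on the other three. Give each clue the offset $-4B$ on all its lines, so that it has score $1+B$. The scores of track entries are bounded, so for a large constant $B$ no entry off the tracks ever fires.

**Dynamics.** The *current* passage of an entry is the last one that began there before the present step. If there is none, we treat it as infinitely old. By (S.1), (S.2) and (7), all older passages together contribute less than $0.003$ to each component of $v$. Their contribution is below $10^{-5}$ apart from one term, the wake of the latest signal passage while a gate passage is current. We suppress these errors except in the two delicate decisions, at gates and at traps. All other comparisons have slack at least $0.04$.

There are two kinds of unfinished passage. At a trap only in fires. Then, for $t\ge2$,
$$v=(-3,1,1,1)+h_{t-1}(1,1,1,1),\qquad h_{t-1}\le0.44.\tag{9}$$
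In a queue only out is omitted. Then, for $t\ge3$,
$$v=(-1,-1,-1,3)+\chi_t(1,1,1,1),\qquad\chi_t=h_{t-1}+h_{t-2}+h_{t-3}\le1.096.\tag{10}$$

We first consider edges for which neither end has a current passage from the other track.

*(a) Rungs.* Both ends have the same current passage, so the drive is twice the tabulated value. At age 1 both rungs have drive $3.2$.

At a plain site or a signal, only $d$ fires at age 1. Rung $d'$ follows at age 2, with drive $6.08$. At a quick site both fire at age 1.

Suppose a gate is entered at time $t$, and the latest earlier entry to its signal was at time $t'$. Then $t-t'\ge10$ by (S.2), and the drive at age 1 is $3.2+W(t-t'+1)$, up to $2\cdot10^{-5}$. Rung $d$ fires. By (7), rung $d'$ fires unless $t-t'=11$, in which case it fires at age 2. If the signal has never been entered, both fire at age 1. This is (R.1).

At a trap write $G=G_\lambda$, and let $G'\ge G$ be the time since the preceding token, with $G'=\infty$ if there is none. The drive at age 1 is $3.2+2W(G'+1)+O(5^{-G})$, and the last term is $o(\varepsilon_G)$. By (8), rung $d$ fires if and only if $G'>G$. If it fires, the passage is slow. If not, by (9) all later drives are at most $2.88$, and the token stops. This is (R.2).

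No rung fires twice in a passage. After it has fired, its drive is at most $2.08<2.8$ in a slow passage, and at most $0.2$ in a queue. In a fast passage it is at most $3.072$, and fast passages occur only where both depths are at least $3.15$.

*(b) Links.* Consider a link from $e$ to $e^+$. Its depth is $3.7$ or $3.8$, and we always have $v_{\rm in}(e^+)\le1.536$. If the token has left $e$, has age 1, or is trapped there, then $v_{\rm out}(e)\le1.6$ and the link does not fire.

Otherwise, by (S.1), the current passage of $e^+$ has age at least $g-3$. If that passage was completed, then $v_{\rm in}(e^+)$ is negligible. The link does not fire at drive $3.04$, and it fires at drive $4.096$ or $4.64$, as intended. If that passage was unfinished, then $v_{\rm in}(e^+)$ is $-3$ or $-1$ up to a negligible error. By (10) the drive stays below $3.2$, and the token stops at $e$. This is (R.3).

*(c) Edges of the other track.* Let the current passage of a shared entry $q$ belong to track $\lambda$ and have age $t$. It remains to check the four edges of the other track $\lambda'$ at $q$. By (S.2), passages of $\lambda'$ through $q$ begin at least 10 steps before or after the current one.

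The far ends of the rungs of $\lambda'$ contribute less than $0.003$. So their drives are at most $1.6$ for $d$ and $3.04$ for $d'$. Their depths are at least $2.8$ and $3.19$, so neither fires.

The out-link of $\lambda'$ lies on the in-line of $\lambda$. Its drive is at most $2\cdot1.536<3.7$, so it does not fire.

The in-link of $\lambda'$ lies on the out-line of $\lambda$. If $t\le7$, the next token of $\lambda'$ does not yet affect its far end, which therefore contributes less than $0.003$. Its drive exceeds its depth $3.8$ only at the step at which the token of $\lambda$ leaves $q$. At that step the out-link of $\lambda$ has the same drive and depth $3.7$, so by (3) it is the one selected. If $t\ge8$, then $|v(q)|<0.04$ by (6), and the link behaves as in (b).

This completes the induction. The slack in every comparison is bounded below in terms of $G_1$ and $G_2$. ∎

### 4.4 Proof of Theorem 4.1

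Apply Proposition 4.2 to an admissible word of length $n$, and realize the run by Proposition 4.3 or 4.5. This works for every permitted $s$ above a constant multiple of $n$. The automaton is fixed, so the margin and the bound on the starting point are absolute constants. By Lemma 3.1, the same firings occur throughout a cube of fixed side.

Until the first token stops, at every step some entry fires on one or two of its four lines. Two of the $u_{i,k}$ differ by 1 at that entry. Since $z_{i,k}-z_{i,k-1}=u_{i,k}-x_k$, this gives $\|z_k-z_{k-1}\|_\infty\ge1/2$.

If the automaton never halts, this inequality holds for all $k$, and the orbit does not converge. If it halts at step $T$, the inequality holds for $k\le T$ and all firing eventually ends. The orbit then converges non-degenerately by Lemma 3.1. The two parts of Lemma 2.1 now give the two parts of the theorem. ∎

**Remark 4.6 (Stopping rules).** For queens, the lower bound also holds if one stops as soon as some $u_{i,k}$, or a rounding of $x_{k+1}$, solves the puzzle ($k\ge1$).

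Only $O(1)$ squares are not plain. So for large $n$, at each step before the first stop, some four consecutive clock tokens lie in one run of plain squares. They are $L$ steps apart and $L$ is odd, so they occupy all four phases of the motion.

Thus every $u_{i,k}$ differs from $\bar x$ on a non-empty proper part of some track, and this violates a row or column constraint. Moreover, $x_{k+1}$ is at least $1/2$ on the queens and at most $1/2$ elsewhere, with equality in both classes. So no threshold selects exactly $s$ squares.

We make no such claim for Sudoku, where the theorem concerns the convergence of the iteration only.

## 5 An upper bound for the $s$-queens puzzle

**Theorem 5.1.** *Let $s\ge4$ and break ties lexicographically. Every orbit of (1) for the queens puzzle visits at most $(s+\|z_0\|)^{O(s^2)}$ points. In particular, a convergent orbit terminates within this many steps. Deciding convergence from a given rational $z_0$ is PSPACE-complete.*

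*Proof.* Let $\mathcal C=C_1\times\dots\times C_4$ and $\mathcal Kx=(x,x,x,x)$. Let $Q$ be the projection onto the orthogonal complement of the range of $\mathcal K$, and put $p_k=Qz_k$. For $k\ge1$, the array $x_{k+1}$ is the mean of four binary arrays, and
$$z_k=\mathcal Kx_{k+1}+p_k,\qquad u_{k+1}\in P_{\mathcal C}(\mathcal Kx_{k+1}-p_k),\qquad p_{k+1}=p_k+Qu_{k+1}.$$
Every point of $\mathcal C$ has squared norm at most $6s$. Expanding the inequality that defines the projection, and using $0\le x_{k+1}\le1$, gives
$$\langle p_k,u_{k+1}\rangle\le\langle p_k,y\rangle+6s\tag{11}$$
for all $y\in\mathcal C$, and hence for all $y\in\operatorname{conv}\mathcal C$.

Start from the constant array $1/s$. Subtract $1/(4s)$ at $(0,0)$ and $(1,s-2)$, and add it at $(0,s-2)$ and $(1,0)$. The resulting array $\hat x$ has unit row and column sums, entries at least $3/(4s)$, and diagonal sums at most $1-1/(4s)$.

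Let $V$ be the space of quadruples whose first component has zero row sums and whose second has zero column sums. Then $\operatorname{conv}\mathcal C$ contains the ball of radius $1/(4s^2)$ about $\mathcal K\hat x$ in $\mathcal K\hat x+V$. Since $p_k\perp\mathcal K\hat x$, (11) gives
$$\langle p_k,u_{k+1}\rangle\le6s-\frac{\|P_Vp_k\|}{4s^2}.$$

The vector $(\mathbf 1,-\mathbf 1,0,0)$ is orthogonal to $\mathcal C$, to $V$ and to the range of $\mathcal K$. The component of $p_k$ along it is therefore constant. Remove this component, and call the remainder $p'_k$.

We have $p'_k-P_Vp'_k=(A_1,A_2,0,0)$, where $A_1$ is constant on rows, $A_2$ is constant on columns, and their means are equal. Hence $\langle A_1,A_2\rangle\ge0$. The four components of $p'_k$ sum to zero, so
$$\|A_1\|^2+\|A_2\|^2\le\|A_1+A_2\|^2\le4\|P_Vp'_k\|^2 .$$
Thus $\|p'_k\|\le3\|P_Vp'_k\|$, and
$$\|p'_{k+1}\|^2\le\|p'_k\|^2+18s-\frac{\|p'_k\|}{6s^2}.$$

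It follows that $\|p_k\|=O(\|z_0\|+s^3)$. Since $p_k\in p_0+\frac14\mathbb Z^{4s^2}$ and $x_{k+1}$ takes at most $5^{s^2}$ values, the bound on the number of points follows.

The iteration is deterministic, so it converges if and only if it reaches a fixed point within that many steps. This can be tested in polynomial space. Hardness is Theorem 4.1. ∎

## 6 Conclusions

The final regime of Douglas–Rachford on these puzzles does not depend on their size, but the time needed to reach it can be exponential. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time test on the starting point characterizes the convergence assumed in the local theory.

For queens with $s$ coprime to 6, the longest terminating run from $[-1,2]^{4s^2}$ has length between $2^{\Omega(s)}$ and $2^{O(s^2\log s)}$, and we do not know the correct exponent. Our results concern the worst case: the cubes have small volume and say little about a typical random start. Our Sudoku puzzles also have more than one solution, since either track can be flipped as a whole. Whether Theorem 4.1 holds for uniquely solvable puzzles remains open.
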